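# NONPARAMETRIC LEARNING OF FUZZY SYSTEMS WITHOUT PERSISTENT EXCITATION

Claude

*Autonomous unpublished manuscript*

**Abstract**—Landajo proved that least squares over Gaussian fuzzy systems with bounded derivatives is strongly and uniformly consistent when the inputs are independent of i.i.d. noise and visit every region with positive limiting frequency. We show that no frequency condition is needed. Given enough rules, the same estimator converges uniformly as soon as the inputs are dense, a condition that no method can dispense with. The inputs may be generated by feedback, and the noise may be any martingale difference sequence with a bounded conditional moment of order greater than one. The reason is that the number of inputs at which the fit errs by more than a given amount stays bounded as the sample grows. For rules placed on a grid, polylogarithmically many suffice. We also obtain pointwise finite-sample bounds for arbitrary inputs, remove the a priori bound on the regression surface, and treat $L_1$ learning without moment conditions.

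**Index terms**—fuzzy systems, sieve estimation, least squares learning, strong consistency, persistent excitation, robust learning

## I. INTRODUCTION AND MOTIVE

Adapting a scheme of Gallant and White [4], Landajo [13, Theorem 1] showed that fuzzy systems (FSs) trained by constrained least squares learn a regression surface uniformly and almost surely. Later work has supplied universal consistency and rates for the closely related normalized radial basis networks (Krzyżak and Schäfer [9]), and Sobolev consistency for another class of FSs (Ferrari-Trecate and Rovatti [3]).

The theorem in [13] requires inputs that are independent of the noise and spend a positive fraction of the time in every open set. We call the latter requirement *persistent excitation*. There are several reasons for wanting to remove these conditions. *First*, the inputs of a fuzzy controller depend on past disturbances. *Secondly*, a good controller keeps the plant near its operating point, so other regions are visited with vanishing frequency. *Finally*, the corresponding question for linear least squares is classical. With deterministic regressors it suffices that the least eigenvalue of the information matrix diverges (Lai, Robbins and Wei [11]), while under feedback this is no longer enough (Lai and Wei [12]).

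Some nonparametric methods are known to tolerate irregular sampling. Examples are local averages with data-dependent neighborhoods [10] and, for bounded noise, Lipschitz interpolation [8]. For least squares, general designs have been studied in the empirical norm [5] and under monotonicity constraints [6]. The results closest to ours concern least squares over a Lipschitz ball. Schmidt-Hieber and Zamolodtchikov [15] obtain pointwise rates in dimension $N=1$, for Gaussian noise and i.i.d. inputs whose law satisfies a doubling condition. The recent paper [17] obtains the minimax sup-norm rate for $N\le2$ and the worst-case rate $n^{-1/(2N)}$ for $N\ge3$. Rates of that form presuppose evenly spread inputs. To our knowledge, uniform consistency of this kind of least squares under denseness alone has not been established, with or without feedback.

In this paper we prove it, in every dimension. Section II explains the method. Section III gives the results, among which Theorem 1 contains the main theorem of [13] as a special case. Section IV lists what remains open, and the Appendix contains the proofs.

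## II. LEARNING IN FUZZY SYSTEMS AND THE EXCITATION PROBLEM

### A. Sieve Estimation Through Average Errors

The usual analysis of a sieve estimator controls the total squared error over the sample. For Lipschitz surfaces, the worst-case total is of order at least $n^{N/(N+2)}$ for every estimator (see Stone [16]). A bound on that total says nothing about a region visited, for instance, $\log\log n$ times. One might therefore expect least squares to sacrifice such a region in order to fit a little more noise elsewhere.

### B. Level Sets of the Error

We show that it does not. The part of the fit that exceeds the true surface by a given amount can be lowered without violating the derivative bounds. Optimality then forces the noise to have a positive average on that part. Noise averages out on well-sampled cubes, so a level set containing many inputs must be surrounded by a thin layer containing many more. Repeating the argument with ever thinner layers would produce more than $n$ inputs. This is a statistical version of De Giorgi's iteration [2]. The use of level sets to express optimality is familiar from isotonic regression [6], and local perturbations of Lipschitz fits are used in [15], [17].

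## III. MAIN RESULTS

### A. Definitions

Let $X\subset\mathbb R^N$ be nonempty and compact, and let $\|\cdot\|$ be the sup-norm on $X$. Distances, balls and Lipschitz constants refer to $|x|=\sum_i|x_i|$. Let $L_B$ be the set of $B$-Lipschitz functions $\mathbb R^N\to[-B,B]$, and let $\Theta(B)$ be the set of their restrictions to $X$. Every $B$-Lipschitz function $X\to[-B,B]$ is such a restriction. When $X$ is a convex body, $\Theta(B)$ is the uniform closure of the $C^1$ ball used in [13].

**Definition (Gaussian Fuzzy Sieve [13]):** Fix $c_1,\dots,c_4>0$. The class $A_m$ consists of the functions

$$g(x)=\frac{\sum_{j=1}^m\beta_j\prod_{i=1}^Na_{ij}\exp\{-(x_i-\mu_{ij})^2/2\sigma_{ij}^2\}}{\sum_{j=1}^m\prod_{i=1}^Na_{ij}\exp\{-(x_i-\mu_{ij})^2/2\sigma_{ij}^2\}}$$

with $|\beta_j|\le c_1m$, $|\mu_{ij}|\le c_2m$, $c_3/m\le\sigma_{ij}\le c_3m$, $0\le a_{ij}\le c_4m$ and $\max_j\min_ia_{ij}\ge c_4/m$. Restricting them to $X$, we put $\Theta_m(B)=A_m\cap\Theta(B)$. This set is compact and contains $0$.

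Given data $(x_t,y_t)$, write

$$S_n(\theta)=\sum_{t=1}^n[y_t-\theta(x_t)]^2,\qquad \nu_n(O)=\#\{t\le n:x_t\in O\},\qquad \delta_m=m^{-1/N}\sqrt{\log(m+1)}.$$

We use $\nu_n(x,r)$ for the count in the closed ball with center $x$ and radius $r$. If $\theta^*$ is the true surface, the number of *$\varepsilon$-errors* of $\theta$ is

$$M_n(\theta,\varepsilon)=\#\{t\le n:|\theta(x_t)-\theta^*(x_t)|>\varepsilon\}.$$

Finally, $X_\infty$ is the set of cluster points of the input sequence. If $X$ has no isolated points, $X_\infty=X$ means that the inputs are dense. All statements below hold for every choice of minimizers.

### B. Least Squares Learning (Arbitrary Inputs)

**Assumption 1.1 (Data-Generating Process):**

a) For some filtration $\{\mathcal F_t\}$, the input $x_t\in X$ is $\mathcal F_{t-1}$-measurable, $e_t$ is $\mathcal F_t$-measurable, and $y_t=\theta^*(x_t)+e_t$.

b) $E[e_t|\mathcal F_{t-1}]=0$ and $E[|e_t|^p|\mathcal F_{t-1}]\le K$ for some unknown constants $p>1$ and $K<\infty$.

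**Assumption 1.2 (Contour Knowledge):** $\theta^*\in\Theta(B)$ for a known $B>0$.

**Theorem 1:** Under Assumptions 1.1 and 1.2, let $\hat\theta_n$ minimize $S_n$ over $\Theta_{m(n)}(B)$, where $m(n)\to\infty$ a.s. and $m(n)$ may depend on the data. Let $X^*$ be the set of points of $X$ each of whose neighborhoods $O$ satisfies

$$\frac{\nu_n(O)}{1+n\delta_{m(n)}}\to\infty.\tag{1}$$

Then, almost surely:

a) For every $\varepsilon>0$, $\ \sup_nM_n(\hat\theta_n,\varepsilon)/(1+n\delta_{m(n)})<\infty$.

b) $\hat\theta_n\to\theta^*$ uniformly on $X^*$.

c) If $n\delta_{m(n)}$ is bounded, then $\hat\theta_n\to\theta^*$ uniformly on $X_\infty$, and $\hat\theta_n(x_{n+1})-\theta^*(x_{n+1})\to0$. In particular, $\|\hat\theta_n-\theta^*\|\to0$ whenever $X_\infty=X$.

*Comments on Theorem 1*

Under the assumptions of [13, Theorem 1], let $\mathcal F_t$ be generated by all the inputs and by $e_1,\dots,e_t$. Assumption 1.1 then holds with $p=2$. Moreover, $\liminf\nu_n(O)/n>0$ for every nonempty open $O\subset X$, so $X^*=X$ for every $m(n)\to\infty$. Part b) thus recovers that theorem, including the convergence of all continuous functionals, with the estimator unchanged.

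Condition (1) lets additional rules compensate for weaker excitation. In part c) a region may be visited as rarely as one likes, and the prediction statement needs no condition on the inputs at all. Neither term in the denominator of (1) can simply be deleted.

**Proposition 1:**

a) Let the inputs be deterministic and the errors i.i.d. standard Gaussian. If $x\in X\setminus X_\infty$, no estimator converges in probability to $\theta^*(x)$ for every $\theta^*\in\Theta(B)$.

b) On $X=[0,1]$ there are dense inputs, a $C^1$ surface $\theta^*\in\Theta(B)$ and a sequence $m(n)\to\infty$ for which $\|\hat\theta_n-\theta^*\|\not\to0$, even without noise.

**Remark 1:** The value $p=1$ cannot be allowed. If independent errors equal $2^t-1$ with probability $2^{-t}$ and $-1$ otherwise, they are centered with bounded first moments, yet almost surely all but finitely many equal $-1$.

### C. Least Squares Learning (Few Rules)

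Theorem 1.c) uses about $n^N$ rules. Far fewer are needed if the antecedents are fixed.

**Definition (Grid Sieve):** Fix an integer $R$ with $X\subset[-R+1,R-1]^N$. For large $m$, let $l$ be the largest integer with $(2Rl+1)^N\le m$. Put $h=1/l$, $\sigma=h\sqrt{\log(1/h)}$ and $\mathcal G=(h\mathbb Z\cap[-R,R])^N$. Define

$$\pi_z(x)=\frac{\prod_i e^{-(x_i-z_i)^2/2\sigma^2}}{\sum_{z'\in\mathcal G}\prod_i e^{-(x_i-z'_i)^2/2\sigma^2}},\qquad T_mf=\frac1{1+h}\sum_{z\in\mathcal G}f(z)\pi_z,$$

and $\Theta_m^{\rm grid}(B)=\{T_mf:f\in L_B\}$.

By Lemma A.1, this is a subset of $\Theta_m(B)$ for large $m$. Minimizing $S_n$ over it is a convex quadratic program, with constraints $|f(z)|\le B$ and $|f(z)-f(z')|\le Bh$ for adjacent nodes.

**Theorem 2:** Under Assumptions 1.1 and 1.2, let $\check\theta_n$ minimize $S_n$ over $\Theta^{\rm grid}_{m(n)}(B)$, where $m(n)\ge(\log n)^{3N}$ may depend on the data. Then, almost surely, $\sup_nM_n(\check\theta_n,\varepsilon)<\infty$ for every $\varepsilon>0$, and the conclusions of Theorem 1.c) hold for $\check\theta_n$.

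**Remark 2:** Consider a plant with output $\theta^*(x_t)+u_t+e_t$ whose state $x_t$ remains in $X$. Under the control $u_t=y_t^{\rm ref}-\check\theta_{t-1}(x_t)$, the tracking error is $e_t+o(1)$ almost surely. No probing signal is required.

### D. Least Squares Learning (Finite Samples)

**Assumption 3.1 (Light Tails):** For some $\sigma_e\ge1$ and all real $\lambda$, $\ E[e^{\lambda e_t}|\mathcal F_{t-1}]\le e^{\lambda^2\sigma_e^2/2}$.

For $0<\alpha<1$ and $0<r\le1$, put

$$\Phi_\alpha(r)=r^{-2}\log\frac e{\alpha r}+\begin{cases}0,&N=1,\\ r^{-2}\log^2(e/r),&N=2,\\ r^{-N},&N\ge3.\end{cases}$$

**Theorem 3:** Under Assumptions 1.1.a), 1.2 and 3.1, let $\hat\theta_{n,m}$ and $\check\theta_{n,m}$ minimize $S_n$ over $\Theta_m(B)$ and $\Theta^{\rm grid}_m(B)$, respectively. With probability at least $1-\alpha$, statements a) and b) hold simultaneously for all $n$ and $m$.

a) For every $0<\varepsilon\le1$,
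$$M_n(\hat\theta_{n,m},\varepsilon)\le C\left[\varepsilon^{-N}\Phi_\alpha(\varepsilon)+n\delta_m\varepsilon^{-2}\right].$$

b) If $\theta^*$ is $(B-\kappa)$-Lipschitz with $0<\kappa\le B$, then for every $x\in X$ and $0<r\le1$,
$$\nu_n(x,r)\ge C\left[\Phi_\alpha(r)+n\delta_mr^{-2}\right]\quad\Longrightarrow\quad|\hat\theta_{n,m}(x)-\theta^*(x)|\le5Br.$$

c) For fixed $n\ge m\ge m_0$, let $\underline\nu=\min_{x\in X}\nu_n(x,m^{-1/N}\log n)$. With probability at least $1-n^{-2}$,
$$\|\check\theta_{n,m}-\theta^*\|\le C\left[m^{-1/N}\log^2n+\left(\frac{\log^{N+1}n}{\underline\nu}\right)^{1/2}\right].$$

Here $C$ and $m_0$ depend only on $X$, $B$, $\sigma_e$ and the $c_k$, and in b) also on $\kappa$.

*Comments on Theorem 3*

Suppose that $n\delta_m$ is bounded. By part b), the accuracy at a point is then guaranteed by the number of inputs near that point, whatever happens elsewhere. This gives a pointwise bound of the type in [15] in every dimension, without independence or doubling, and uniformly in time.

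For $N\le2$ the bound is optimal up to logarithms at every point of every deterministic design. Indeed, if $\nu_n(x,r)\le r^{-2}$, the surfaces $0$ and $\frac B2(r-|\cdot-x|)^+$ have bounded Kullback–Leibler divergence under Gaussian noise. Every estimator then errs at $x$ by at least $Br/4$, with probability bounded away from zero, under one of them.

If $\nu_n(x,r)\ge cnr^N$ at the relevant radius, b) gives the sup-norm rates $(\log n/n)^{1/3}$, $n^{-1/4}\log^{1/2}n$ and $n^{-1/(2N)}$ for $N=1$, $N=2$ and $N\ge3$. These agree with the rates in [17], apart from a loss of $\log^{1/4}n$ when $N=2$. Under the same one-sided condition, c) with $m\asymp n^{N/(N+2)}$ gives $n^{-1/(N+2)}\log^2n$. The grid sieve is therefore minimax [16] up to logarithms in every dimension.

### E. Learning Without Contour Knowledge

Let $B_n$ be the largest integer $B\ge1$ such that

$$\min_{x\in X}\nu_n(x,B^{-2})\ge e^B(1+n\delta_{m(n)}),\tag{2}$$

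with $B_n=1$ if there is none.

**Theorem 4:** Under Assumption 1.1, let $\theta^*$ be any continuous function on $X$, and let $\hat\theta_n$ minimize $S_n$ over $\Theta_{m(n)}(B_n)$. Then $\|\hat\theta_n-\theta^*\|\to0$ almost surely on the event $\{X^*=X\}$.

In particular, both the differentiability and the known bound can be removed from the setting of [13, Theorem 1], for every $m(n)\to\infty$. Continuity cannot be removed, since a uniform limit of FSs is continuous.

### F. Robust Learning ($L_1$ Estimation with Arbitrary Inputs)

**Assumption 5.1 (Median Zero):** For each $v>0$ there is a constant $\gamma(v)>0$ such that, for all $t$, both $P(e_t<v|\mathcal F_{t-1})$ and $P(e_t>-v|\mathcal F_{t-1})$ are at least $[1+\gamma(v)]/2$.

**Theorem 5:** Theorems 1, 2 and 4 remain true if $S_n(\theta)$ is replaced by $\sum_{t\le n}|y_t-\theta(x_t)|$ and Assumption 1.1.b) by Assumption 5.1.

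This contains [13, Theorem 3] and also covers impulsive noise with no mean, such as Cauchy noise.

## IV. CONCLUDING REMARKS AND FURTHER RESEARCH

A fuzzy system with enough rules, trained by constrained least squares, learns the regression surface at every point to which the inputs keep returning. It needs neither persistent excitation nor any reweighting of the observations.

Several questions remain. We do not claim that the numbers of rules in Theorems 1 and 2, or the logarithms in Theorem 3, are the smallest possible. We do not know whether i.i.d. errors with only a first moment suffice for all dense inputs. Our results cover autoregressions with martingale difference innovations, stationary or not, but they do not extend [13, Theorem 2], where the errors may be serially correlated.

## APPENDIX: MATHEMATICAL PROOFS

Constants $C,c>0$ may change from line to line. They do not depend on $B$, except in the proofs of Theorems 2 and 3. Sums over $t$ run from $1$ to $n$. Put $L=\max\{1,2B\}$ and $\psi(v)=2v$.

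Two elementary facts are used repeatedly. By convexity of the loss,

$$S_n(\theta)-S_n(\theta-d)\ge\sum_td(x_t)\,\psi\big(\theta(x_t)-d(x_t)-y_t\big).\tag{A.1}$$

Next, let $f\in L_B$, let $u\ge-B$ be $B$-Lipschitz, and let $v>0$. Then

$$d=\min\{(f-u)^+,v\}\quad\text{gives}\quad f-d=\max\{f-v,\min\{f,u\}\}\in L_B,\tag{A.2}$$

and $f-d\ge u$ wherever $d>0$. The same holds in $\Theta(B)$.

The first lemma approximates by FSs while preserving the contour bounds exactly. Poisson summation is used as in Gaussian quasi-interpolation [14]. Under $P_x$, let $Z$ be a random node with $P_x(Z=z)=\pi_z(x)$.

**Lemma A.1:** There is an $m_0$ such that, for $m\ge m_0$:

i) $T_m$ does not increase Lipschitz constants on $X$.

ii) If $f\in L_B$, then $T_mf\in\Theta(B)$ and $\|T_mf-f\|\le CB\delta_m$. If also $B\le c_1m$, then $T_mf\in\Theta_m(B)$.

iii) $P_x(|Z-x|>b)\le Ch^{-1}\exp\{-b^2/(2N^2\sigma^2)\}$ for $x\in X$ and $b>0$.

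**Proof of Lemma A.1:**

In one dimension, Poisson's formula gives

$$D(x)=\sum_{z\in h\mathbb Z}e^{-(x-z)^2/2\sigma^2}=\frac{\sigma\sqrt{2\pi}}h\sum_{k\in\mathbb Z}h^{2\pi^2k^2}\cos\frac{2\pi kx}h.$$

Hence $\sigma^2|D''|/D=O(h^{2\pi^2}\log(1/h))$, which is at most $h$ for small $h$. The weighted mean of $(z-x)^2$ over $h\mathbb Z$ equals $\sigma^2(1+\sigma^2D''/D)$, so it is at most $\sigma^2(1+h)<1$. If $|x|\le R-1$, the nodes outside $[-R,R]$ have $(z-x)^2>1$, and deleting them lowers this mean.

The coordinates of $Z$ are independent. It follows that $E_x(Z_i-x_i)^2\le\sigma^2(1+h)$ throughout the cube $[-R+1,R-1]^N$.

Let $f$ be $\Lambda$-Lipschitz, and obtain $Z'$ from $Z$ by resampling its $i$th coordinate. Then

$$|\partial_iE_xf(Z)|=\frac{|\mathrm{Cov}_x(f(Z),Z_i)|}{\sigma^2}=\frac{|E_x[(f(Z)-f(Z'))(Z_i-Z_i')]|}{2\sigma^2}\le\frac{\Lambda\,\mathrm{Var}_xZ_i}{\sigma^2}\le\Lambda(1+h).$$

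This proves i). For $f\in L_B$ we also have $|T_mf|\le B$ and $\|T_mf-f\|\le BN\sigma\sqrt{1+h}+Bh\le CB\delta_m$.

Give the grid rules weights $a_{ij}=c_4$ and any unused rules weight zero. Since $m\sigma\to\infty$, all the restrictions defining $A_m$ hold for large $m$ when $B\le c_1m$. This proves ii).

For iii), some coordinate must deviate by more than $b/N$. Each one-dimensional normalizing sum is at least $1/2$ and has $2R/h+1$ terms. ∎

Applying ii) to a minimizer over $\Theta(B)$ gives, for $m\ge m_0$ and $B\le c_1m$,

$$\min_{\Theta_m(B)}S_n-\min_{\Theta(B)}S_n\le CB\delta_m\sum_t(|y_t|+B).\tag{A.3}$$

We now turn to the noise. Let $X^+$ be the union of the half-open unit lattice cubes that meet $X$. A *cube* will mean a half-open dyadic cube in $X^+$ of side $s\le1$. There are $\mathrm{vol}(X^+)s^{-N}$ cubes of side $s$.

We say that a sequence $\{\xi_t\}$ *obeys* a function $\Phi$ if

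$$\Big|\sum_{t:\,x_t\in P}\phi(x_t)\xi_t\Big|\le s\,[\nu_n(P)+\Phi(s)]\tag{A.4}$$

for every $n$, every cube $P$ of any side $s$, and every $(1/s)$-Lipschitz $\phi:P\cap X\to[-1,1]$.

**Lemma A.2:**

a) Under Assumption 1.1 there is a $q=q(N,p)$ such that, almost surely, $\{e_t\}$ obeys $Vs^{-q}$ for some finite random $V\ge1$, and $\sup_nn^{-1}\sum_t|e_t|<\infty$.

b) Under Assumptions 1.1.a) and 3.1, with probability at least $1-\alpha$, $\{e_t\}$ obeys $C\Phi_\alpha$ and $\sum_t|e_t|\le C[n+\log(e/\alpha)]$ for all $n$.

**Proof of Lemma A.2:**

a) We may assume $p\le2$. Let $\zeta_t$ be martingale differences with bounded conditional $p$th moments. For a cube $Q$ and $\eta,b>0$, the process

$$Y_n=\sum_t\frac{\zeta_t1_Q(x_t)}{\eta\nu_t(Q)+b}$$

is a martingale, because $\nu_t(Q)$ is $\mathcal F_{t-1}$-measurable. The von Bahr–Esseen inequality [1] states that $E|Y_n|^p\le2\sum_tE|Y_t-Y_{t-1}|^p$. Thus

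$$E|Y_n|^p\le C\sum_{j\ge1}(\eta j+b)^{-p}\le C\eta^{-1}b^{1-p}.$$

Summation by parts gives $|\sum_t\zeta_t1_Q(x_t)|\le2[\eta\nu_n(Q)+b]\max_{j\le n}|Y_j|$. By Doob's maximal inequality,

$$P\Big(\exists n:\Big|\sum_{x_t\in Q}\zeta_t\Big|>\eta\nu_n(Q)+b\Big)\le C\eta^{-1}b^{1-p}.\tag{A.5}$$

Apply this to $e_t$ and to $|e_t|-E[|e_t|\,|\mathcal F_{t-1}]$. For $Q$ of side $v$, take $\eta=v$ and $b=v^{-q_0}$, where $q_0=(N+2)/(p-1)$. The resulting probabilities $Cv^{N+1}$ are summable over all cubes, so only finitely many cubes are exceptional. For each of these, (A.5) shows that some finite $b$ works. Hence there is a finite random $V_0$ such that, for all $Q$ and $n$,

$$\Big|\sum_{x_t\in Q}e_t\Big|\le v\nu_n(Q)+V_0v^{-q_0},\qquad\sum_{x_t\in Q}|e_t|\le C\nu_n(Q)+V_0v^{-q_0}.$$

The case $v=1$ bounds $n^{-1}\sum_t|e_t|$. Now divide $P$ into cubes of side $v=cs^2$, where $c\le1/N$ is a power of two. On each of them $\phi$ oscillates by at most $Ncs$. The left side of (A.4) is therefore at most

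$$(cs^2+CNcs)\,\nu_n(P)+2(s/v)^NV_0v^{-q_0}.$$

For small $c$ this proves a), with $q=N+2q_0+1$.

b) We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$ (see [7]). For predictable weights $|g_t|\le1$, Assumption 3.1 shows that $\exp\{2\eta\sigma_e^{-2}\sum_t(g_te_t-\eta|g_t|)\}$ is such a supermartingale. Hence

$$P\Big(\exists n:\sum_tg_te_t>\eta\sum_t|g_t|+\frac{\sigma_e^2\lambda}{2\eta}\Big)\le e^{-\lambda}.\tag{A.6}$$

Similarly, $E[e^{|e_t|/\sigma_e}|\mathcal F_{t-1}]\le e^2$. So for any Borel set $P$, outside an event of probability $e^{-\lambda}$,

$$\sum_{x_t\in P}|e_t|\le2\sigma_e\nu_n(P)+\sigma_e\lambda\quad\text{for all }n.\tag{A.7}$$

Fix a cube $P$ of side $s$. Put $\lambda=\log(4\,\mathrm{vol}(X^+)s^{-N-1}/\alpha)$, and let $I$ be the least integer with $2^{-I}\le s/(4N\sigma_e)$. For $0\le i\le I$ define

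$$H_i=2^{Ni+1}+\lambda,\qquad H=\sum_{i=0}^I2^{-i}\sqrt{H_i},\qquad\eta_i=\frac{s\sqrt{H_i}}{4NH}.$$

Let $U_i=\sum_Q|\sum_{x_t\in Q}e_t|$, where $Q$ runs over the $2^{Ni}$ subcubes of $P$ of side $s2^{-i}$. Apply (A.6) to each assignment of signs to these subcubes. Outside an event of probability $2^{2^{Ni}}e^{-H_i}\le e^{-2^{Ni}-\lambda}$, we obtain

$$U_i\le\eta_i\nu_n(P)+\sigma_e^2H_i/(2\eta_i)\quad\text{for all }n.$$

Together with (A.7), the failure probabilities add up to at most $2e^{-\lambda}$ for $P$, and to at most $\alpha$ over all cubes.

Let $\phi_i$ equal, on each subcube of side $s2^{-i}$ meeting $X$, one of the values of $\phi$ there. Then $|\phi_0|\le1$, $|\phi_i-\phi_{i-1}|\le2N2^{-i}$ and $|\phi-\phi_I|\le N2^{-I}$. Telescoping bounds the left side of (A.4) by

$$\sum_{i=0}^I2N2^{-i}U_i+N2^{-I}\sum_{x_t\in P}|e_t|\le s\nu_n(P)+\frac{4N^2\sigma_e^2H^2}s+\frac{s\lambda}4.$$

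Since $H\le2\sqrt\lambda+\sqrt2\sum_{i\le I}2^{i(N/2-1)}$, we have $H^2\le Cs^2\Phi_\alpha(s)$. This proves (A.4). The last claim follows from (A.7) for the unit cubes. ∎

The next lemma is deterministic and contains the iteration. For $k\ge1$ put

$$\ell_k=\frac12+\frac1{2k},\qquad\Delta_k=\frac{\ell_k-\ell_{k+1}}2=\frac1{4k(k+1)}.$$

**Lemma A.3:** Suppose that $\{\xi_t\}$ obeys $\Phi\ge1$, where $\Phi(\lambda s)\le\lambda^{-q}\Phi(s)$ for $\lambda,s\in(0,1]$. Let $G:X\to\mathbb R$ and $w:X^+\to(0,1]$ be $L$-Lipschitz, with $\inf w>0$, and let $\Gamma\ge0$. Suppose that for each $1\le k\le\lceil\log n\rceil$ there is a $\phi_k:X\to[0,1]$ such that:

1) $\phi_k\ge1/2$ where $G>\ell_kw$, and $\phi_k=0$ where $G\le(\ell_k-\Delta_k)w$;

2) $|\phi_k(x)-\phi_k(x')|\le4L|x-x'|/(\Delta_k\min\{w(x),w(x')\})$;

3) $\sum_t\phi_k(x_t)[w(x_t)/4-\xi_t]\le\Gamma/\Delta_k$.

Then, with $C$ depending only on $N$ and $q$,

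$$\sum_{t:\,G(x_t)>w(x_t)}w(x_t)\le C\,(\Gamma+L^{N+q}J),\qquad J=\int_{X^+}w^{1-N}\Phi(w)\,dx.$$

**Proof of Lemma A.3:**

Let $W_k$ be the sum of $w(x_t)$ over the $t\le n$ with $G(x_t)>\ell_kw(x_t)$. We must bound $W_1$.

Fix $k$ and put $\tau=\Delta_k/(4NL)\le1/32$. Partition $X^+$ into the maximal cubes $P$ whose side satisfies $s_P\le\tau\inf_Pw$. No unit cube qualifies, so each $P$ has a parent that violates this inequality. Hence $w\le2s_P/\tau+2NLs_P\le3s_P/\tau$ on $P$. That is,

$$\tau w/3\le s_P\le\tau w\quad\text{on }P.\tag{A.8}$$

By 2) and (A.8), $\phi_k$ is $(1/s_P)$-Lipschitz on $P\cap X$.

Call $P$ *active* if $\phi_k(x)>0$ for some $x\in P\cap X$. At such a point, $G-\ell_{k+1}w>\Delta_kw(x)$. This function varies on $P\cap X$ by at most $2LNs_P\le\Delta_kw(x)/2$, so it is positive throughout $P\cap X$. Consequently,

$$\sum_{P\text{ active}}s_P\nu_n(P)\le\tau W_{k+1}.$$

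Also, by (A.8),

$$\sum_Ps_P\Phi(s_P)=\sum_P\int_Ps_P^{1-N}\Phi(s_P)\,dx\le(3/\tau)^{N+q}J.$$

Now use 1), then 3), and then (A.4) on each active cube:

$$\frac{W_k}8\le\sum_t\phi_k(x_t)\frac{w(x_t)}4\le\frac\Gamma{\Delta_k}+\tau W_{k+1}+(3/\tau)^{N+q}J.$$

Therefore

$$W_k\le\tfrac14W_{k+1}+Ck^{2(N+q)}(\Gamma+L^{N+q}J).$$

Iterate this for $k=1,\dots,\lceil\log n\rceil$. The series $\sum_k4^{-k}k^{2(N+q)}$ converges. Since every $W_k\le n$, the remainder is at most $4^{-\lceil\log n\rceil}n\le1\le J$. ∎

Conditions 1) and 2) always hold for the *ramp*

$$\phi_k=\frac1{\Delta_k}\int_{\ell_k-\Delta_k}^{\ell_k}1\{G>aw\}\,da.\tag{A.9}$$

Condition 1) is immediate. For 2), the ramp is a $(1/\Delta_k)$-Lipschitz function of $\min\{G^+,w\}/w$, and the values of this ratio at $x$ and $x'$ differ by at most $2L|x-x'|/w(x)$.

**Lemma A.4:** Under Assumption 1.1, almost surely, for every rational $\varepsilon\in(0,1]$ there is a finite $V_\varepsilon$ with the following property. For any $n$ and $B$, if some $g\in\Theta(B)$ has $\|g-\theta^*\|\le\varepsilon$, and $\theta\in\Theta(B)$ has $S_n(\theta)\le\min_{\Theta(B)}S_n+\Gamma$, then

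$$M_n(\theta,3\varepsilon)\le V_\varepsilon(\Gamma+L^{N+q}).$$

**Proof of Lemma A.4:**

Take $G=\theta-g-\varepsilon$, $w\equiv\varepsilon$ and the ramps (A.9). Then $d=\varepsilon\Delta_k\phi_k$ has the form (A.2), with $v=\varepsilon\Delta_k$ and

$$u=g+\varepsilon+(\ell_k-\Delta_k)\varepsilon\ge\theta^*+\varepsilon/4.$$

Hence $\theta-d\in\Theta(B)$. Since $\psi$ is nondecreasing, (A.1) gives

$$\sum_t\phi_k(x_t)\,\psi(\varepsilon/4-e_t)\le\frac\Gamma{\varepsilon\Delta_k}.\tag{A.10}$$

This is condition 3) for $\xi_t=e_t$, with $\Gamma/(2\varepsilon)$ in place of $\Gamma$. Lemmas A.2.a) and A.3 yield

$$\varepsilon\,\#\{t:G(x_t)>\varepsilon\}\le C\big(\Gamma/\varepsilon+L^{N+q}V\varepsilon^{1-N-q}\big).$$

Every input with $\theta-\theta^*>3\varepsilon$ is counted on the left. Changing all signs treats the negative errors. ∎

**Proof of Theorem 1:**

By (A.3) and Lemma A.2.a), $\hat\theta_n$ satisfies the hypothesis of Lemma A.4 for large $n$, with $g=\theta^*$ and $\Gamma=O(n\delta_{m(n)})$. This proves a).

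Let $x\in X^*$ and $\varepsilon>0$. By a) and (1), for large $n$ the ball of radius $\varepsilon$ around $x$ contains an input at which the error is at most $\varepsilon$. The error at $x$ is then at most $(1+2B)\varepsilon$. Thus the errors tend to zero pointwise on $X^*$. They are equicontinuous and $X^*$ is closed, so b) follows.

If $n\delta_{m(n)}$ is bounded, then $X^*=X_\infty$. By compactness, $\mathrm{dist}(x_{n+1},X_\infty)\to0$, and equicontinuity gives c). ∎

**Proof of Proposition 1:**

a) Some ball around $x$, of radius $r\le1$, is visited only finitely often. The surfaces $0$ and $B(r-|\cdot-x|)^+$ therefore induce equivalent laws on the whole data sequence. A limit in probability is the same under equivalent laws, but the two surfaces differ at $x$.

b) Let $\theta^*(x)=B[(x-1/2)^+]^2$. Take inputs equidistributed on $[0,1/2]$, except for a subsequence of density zero that is dense in $[1/2,1]$.

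For fixed $m$, $n^{-1}S_n(\theta)\to2\int_0^{1/2}\theta^2$ uniformly on the compact set $\Theta_m(B)$. The members of this set are real analytic, so the limit has the unique minimizer $0$. Hence all minimizers of $S_n$ tend uniformly to $0$ for each fixed $m$. A diagonal choice of $m(n)\to\infty$ gives $\|\hat\theta_n\|\to0$, although $\theta^*\ne0$. ∎

**Proof of Theorem 2:**

Extend $\theta^*$ to a member of $L_B$. Write $\check\theta_n=T_mf$ with $f\in L_B$ and $m=m(n)$. Fix a rational $\varepsilon\in(0,1]$, and put $G=f-\theta^*$, $w\equiv\varepsilon$ and $\rho_k=\varepsilon\Delta_k/3$.

For $k\le\lceil\log n\rceil$ we have $\rho_k/L\ge c\log^{-2}n$, where $c$ depends on $\varepsilon$. Also $h\le C\log^{-3}n$. Hence

$$\frac{(\rho_k/L)^2}{\sigma^2}\ge c\,\frac{h^{-1/3}}{\log(1/h)}\,\log n.$$

By Lemma A.1, for all large $n$ and all these $k$,

$$\sup_{x\in X}P_x(|Z-x|>\rho_k/L)\le\frac1n,\qquad\sup_{g\in L_B}\|T_mg-g\|\le\frac\varepsilon4.\tag{A.11}$$

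Define

$$d=\min\{(G-\ell_k\varepsilon+2\rho_k)^+,\rho_k\},\qquad\phi_k=(T_md/\rho_k-1/n)^+.$$

We check the conditions of Lemma A.3 for large $n$.

1) If $G(x)>\ell_k\varepsilon$, then $d=\rho_k$ within distance $\rho_k/L$ of $x$. So $\phi_k(x)\ge(1-1/n)/(1+h)-1/n\ge1/2$. If $G(x)\le\ell_k\varepsilon-3\rho_k$, then $d=0$ within that distance, so $\phi_k(x)=0$.

2) By Lemma A.1.i), $\phi_k$ has Lipschitz constant at most $L/\rho_k=3L/(\varepsilon\Delta_k)$.

3) By (A.2), $\theta'=T_m(f-d)$ belongs to the grid sieve. Minimality and (A.1) give $\sum_tT_md(x_t)\psi(\theta'(x_t)-y_t)\le0$. Where $\phi_k>0$ we have $G>\varepsilon/2$. There $f-d\ge\theta^*+\varepsilon/2$ by (A.2), and so $\theta'\ge\theta^*+\varepsilon/4$ by (A.11). Since $|\phi_k-T_md/\rho_k|\le1/n$,

$$\sum_t\phi_k(x_t)\,\psi(\varepsilon/4-e_t)\le\frac1n\sum_t|\psi(\theta'(x_t)-y_t)|.\tag{A.12}$$

The right side is at most $2B+2n^{-1}\sum_t|y_t|$, which is almost surely bounded in $n$.

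Lemma A.3 now bounds $\#\{t:G(x_t)>\varepsilon\}$ uniformly in $n$. By (A.11) and symmetry, $M_n(\check\theta_n,2\varepsilon)$ is bounded. The convergence statements follow as in Theorem 1. ∎

**Proof of Theorem 3:**

For a) and b) we may assume $m\ge\max\{m_0,B/c_1\}$. For smaller $m$ and large $C$, a) is trivial and b) is vacuous. We work on the event of Lemma A.2.b). Notice that $\Phi_\alpha(\lambda s)\le\lambda^{-N-2}\Phi_\alpha(s)$ for $\lambda\le1$, and that $s^2\Phi_\alpha(s)$ is nonincreasing.

Let $f$ minimize $S_n$ over the convex set $\Theta(B)$, and put $G=f-\theta^*$. The projection inequality and (A.3) give

$$\sum_t[\hat\theta_{n,m}(x_t)-f(x_t)]^2\le S_n(\hat\theta_{n,m})-S_n(f)\le C[n\delta_m+\log(e/\alpha)].\tag{A.13}$$

Let $w$ be as in Lemma A.3, and suppose that $\theta^*\pm aw$ is $B$-Lipschitz for $1/2\le a\le1$. Use (A.1) and (A.2) with $u=\theta^*+aw$, divide by $v$, and let $v\to0$. This gives

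$$\sum_{t:\,G(x_t)>aw(x_t)}[aw(x_t)-e_t]\le0.$$

Averaging over $a$ shows that the ramps (A.9) satisfy condition 3) with $\Gamma=0$. By Lemma A.3 and symmetry,

$$\sum_{t:\,|G(x_t)|>w(x_t)}w(x_t)\le C\int_{X^+}w^{1-N}\Phi_\alpha(w)\,dx.\tag{A.14}$$

a) Take $w\equiv\varepsilon/2$ in (A.14), and use (A.13) to count the inputs with $|\hat\theta_{n,m}-f|>\varepsilon/2$.

b) Take $w=\kappa'(r+|\cdot-x|)$, where $\kappa'=\min\{\kappa,(1+\mathrm{diam}\,X^+)^{-1}\}$. Integrating radially around $x$, the right side of (A.14) is at most

$$C\,\Phi_\alpha(\kappa'r)\int_0^\infty\frac{r^2}{(r+v)^2}\,dv\le Cr\,\Phi_\alpha(r).$$

On the ball of radius $r$ around $x$ we have $\kappa'r\le w\le2Br$. Hence at most $C\Phi_\alpha(r)$ of its inputs have $|G|>2Br$. By (A.13), at most $C[n\delta_m+\log(e/\alpha)]r^{-2}$ have $|\hat\theta_{n,m}-f|>Br$.

Under the hypothesis of b), with $C$ large enough, some input in the ball belongs to neither group. The error there is at most $3Br$, so the error at $x$ is at most $5Br$.

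c) Write $\check\theta=\check\theta_{n,m}=T_mf$ and $G=f-\theta^*$, with $f,\theta^*\in L_B$. By Lemma A.1.iii), we can take $b=C_1h\log n$, with $C_1\ge N$ constant, so that $P_x(|Z-x|>b)\le n^{-2}$ on $X$. By (A.6), (A.7) and a union bound, with probability at least $1-n^{-2}$ we have $\sum_t|e_t|\le Cn$ and

$$\Big|\sum_t\pi_z(x_t)e_t\Big|\le\eta\sum_t\pi_z(x_t)+\frac{C\log n}\eta$$

for all $z\in\mathcal G$ and all $\eta\in\{1,1/2,\dots,1/n\}$.

Let $a\ge a_0=2\eta+Lb+\|T_mf-f\|$. Let $E_a$ be the set of nodes within distance $b$ of $X$ at which $G>a$, and put $\phi=\sum_{z\in E_a}\pi_z$. Using (A.2) with $u=\theta^*+a$ and letting $v\to0$, minimality gives

$$\sum_tP_{x_t}(G(Z)>a)\,[\check\theta(x_t)-y_t]\le0.$$

Each probability here differs from $\phi(x_t)$ by at most $n^{-2}$. Moreover, $\phi(x)\le n^{-2}$ unless $G(x)>a-Lb$, in which case $\check\theta(x)-\theta^*(x)\ge2\eta$. Therefore

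$$2\eta\sum_t\phi(x_t)\le\sum_t\phi(x_t)e_t+\frac Cn\le\eta\sum_t\phi(x_t)+\frac{C\log n}\eta\,\#E_a+\frac Cn.$$

It follows that $\sum_t\phi(x_t)\le C\eta^{-2}(\log n)\,\#E_a$. This is trivial if $E_a$ is empty.

Since $h\ge m^{-1/N}$, each node of $E_{a+3Lb}$ has at least $\underline\nu$ inputs within distance $2b$. At these inputs $G>a+Lb$, so $\phi\ge1/2$. Each input is counted by at most $C\log^Nn$ nodes. Thus, for a constant $C_2\ge1$,

$$\underline\nu\,\#E_{a+3Lb}\le C_2\,\eta^{-2}(\log n)^{N+1}\,\#E_a.$$

Put $\eta_0=(2C_2\log^{N+1}n/\underline\nu)^{1/2}$. If $\eta_0>1$, the claim follows from $\|\check\theta-\theta^*\|\le2B$. Otherwise choose an admissible $\eta\in[\eta_0,2\eta_0]$. Then $\#E_a$ is at least halved whenever $a$ increases by $3Lb$, so $E_a$ is empty at $a=a_0+3Lb(1+\log_2m)$.

Every point of $X$ is within distance $b$ of a node. Hence $\check\theta-\theta^*\le C(\eta_0+b\log n)$ on $X$. The lower bound is symmetric. ∎

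**Proof of Theorem 4:**

Suppose that $X^*=X$. Since $\nu_n(O)\le n$, (1) forces $m(n)\to\infty$. For fixed $B$, cover $X$ by finitely many balls of radius $B^{-2}/2$ centered in $X$. By (1), inequality (2) holds for large $n$, and so $B_n\to\infty$. Also, (2) implies $e^{B_n}\delta_{m(n)}\le1$, so eventually $B_n\le c_1m(n)$.

Fix a rational $\varepsilon\in(0,1]$ and a Lipschitz $g$ with $\|g-\theta^*\|\le\varepsilon$. Eventually $g\in\Theta(B_n)$. By (A.3) and Lemma A.4,

$$M_n(\hat\theta_n,3\varepsilon)=O\big(B_n^2\,n\delta_{m(n)}+B_n^{N+q}\big)=o\big(e^{B_n}(1+n\delta_{m(n)})\big).$$

By (2), for large $n$ every $x\in X$ lies within distance $B_n^{-2}$ of an input at which the error is at most $3\varepsilon$. If $\omega$ is the modulus of continuity of $\theta^*$, it follows that

$$\|\hat\theta_n-\theta^*\|\le3\varepsilon+B_n^{-1}+\omega(B_n^{-2}).$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

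**Proof of Theorem 5:**

For the absolute loss, (A.1) holds with $\psi=\mathrm{sgn}$, and the right side of (A.3) may be replaced by $CBn\delta_m$. The derivations of (A.10) and (A.12) use only (A.1) and the monotonicity of $\psi$, so both remain valid. The right side of (A.12) is now at most $1$.

It remains to turn these two inequalities into condition 3) of Lemma A.3. For rational $\varepsilon$, put $\gamma=\gamma(\varepsilon/4)$ and

$$\zeta_t=\mathrm{sgn}(\varepsilon/4-e_t),\qquad\xi_t=\frac\varepsilon{4\gamma}\big(E[\zeta_t|\mathcal F_{t-1}]-\zeta_t\big).$$

Assumption 5.1 gives $E[\zeta_t|\mathcal F_{t-1}]\ge\gamma$, and hence $\varepsilon/4-\xi_t\le\varepsilon\zeta_t/(4\gamma)$. So (A.10) and (A.12) imply condition 3) for $\{\xi_t\}$, with $\Gamma$ multiplied by a constant depending on $\varepsilon$.

The $\xi_t$ are bounded martingale differences, so Lemma A.2.a) applies to them with $p=2$. The same is true with $-e_t$ in place of $e_t$, and only countably many sequences are involved. Lemma A.4 and the proofs of Theorems 1, 2 and 4 now apply unchanged. ∎
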